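\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cM}{\mathcal{M}_n}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{A test for a planted community under degree heterogeneity of unknown monotone form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests for a planted community in a heterogeneous network usually assume that the null edge probabilities are products of vertex weights. If the weights act through another increasing link function, such a test can reject with probability tending to one although no community is present. We construct a randomized polynomial-time test whose size is $O(1/\log n)$ uniformly over all independent-edge graphs whose vertices can be ordered by popularity. No condition on rank, smoothness, sparsity or degree tails is placed on this null. The power tends to one above the Kesten--Stigum threshold, with its exact constant. For the power we assume independent weights, a fixed but unknown link that is locally regular and strictly increasing, and a sparse graph of at least polylogarithmic average degree, in which the community changes expected degrees by at most a constant factor. Power-law degrees and sublinear communities are allowed. For a bounded link and a balanced, degree-matched community, every test of vanishing size has vanishing power below the threshold, even if the link and the weights are known. In that case, dropping the product form does not move the detection boundary.
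\end{abstract}
\end{frontmatter}

\section{Introduction}

A group of vertices may be densely connected because it is a community, or only because its members are popular. A test for a planted community has to separate these two explanations. When all vertices are equally popular, the problem was studied in \cite{AV14}. For inhomogeneous graphs, \cite{BCHV} gave a scan test, which does not run in polynomial time. Yuan and Wen \cite{YW} then proposed a polynomial-time test that needs no model parameters. It compares the squared density of triangles with the density of 6-cycles. Related subgraph tests appear in \cite{GL17,JKL21}. The strongest results we know for this problem concern the signed quadrilateral test \cite{JKL21,JKTZ23}. It allows severe heterogeneity and small communities, and it is consistent when a spectral signal-to-noise ratio tends to infinity. For degree-corrected block models of bounded degree with two balanced groups, the critical value of that ratio for recovery is one \cite{GLM17,GLM18}. This value is called the Kesten--Stigum threshold.

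With unknown weights, all these tests take the null edge probabilities to be $pW_iW_j$. Goodness-of-fit methods \cite{JKTW25} allow a block model of given rank, and \cite{T26} treats a related question for aggregated data with an additive logistic background. The form of the link matters. If the edge probabilities are $p(W_i+W_j)$, there is no community, yet the test of \cite{YW} rejects with probability tending to one (Section \ref{sec:ex}). The hypothesis that popularity explains the graph is better expressed by an order: a more popular vertex is at least as likely to be joined to any third vertex. Estimation in this model was studied in \cite{CM19}. The model has unbounded rank, and no identity between cycle densities is available to calibrate a test.

It is not clear that the threshold should survive under so large a null. In a graph of average degree $b$, an observed degree measures popularity with relative error $b^{-1/2}$. At the threshold, a community of linear size also changes edge probabilities by a relative amount of order $b^{-1/2}$. Stratifying by observed degree therefore leaves a bias as large as the signal. In fact, we show that for one product link, monotone graphs can imitate a community of linear size whose signal-to-noise ratio is of order $1/\log n$ (Theorem \ref{tm4}).

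In this paper we show that the threshold does survive. We give one polynomial-time test that is valid for every monotone null (Theorem \ref{tm1}) and is consistent whenever the ratio stays above one (Theorem \ref{tm2}). The second statement assumes independent weights, a locally regular and strictly increasing link, a sparse graph of at least polylogarithmic degree, and a community that changes degrees by at most a constant factor. For a bounded link and a degree-matched community, the constant one is optimal among all tests in the balanced case. It is also a barrier for low-degree polynomials when the community is polynomially larger than $\sqrt n$ (Theorem \ref{tm3}). To our knowledge, no earlier test for a planted community is known to be valid on the whole monotone class.

The main new tool is a signed weight on pairs of vertices. Its mean is almost nonnegative, and it concentrates on pairs whose \emph{expected} degrees agree more closely than observed degrees can show. The sign constraint that we test is a relative of conditional association in item response theory \cite{HR86}. The weight is in the spirit of deconvolution kernels \cite{SC90}; see \cite{VKVK19} for a similar gain in resolution for binomial mixtures. To find a candidate community we use the matrix of \cite{PKK23}. Its outlier was established for known block variance profiles in \cite[Theorem 2.12]{BCSH}, and we use the tools of that paper to treat an unknown link.

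\section{The Model and Main Results}

Let $A$ be the adjacency matrix of a graph on $n$ vertices with independent edges, and let $P_{ij}=\mathbb{P}(A_{ij}=1)$. Write $\ell=\log n$, and $x(S)=\sum_{j\in S}x_j$ for a vector $x$. Let $\cM$ be the set of all $P$ such that, for every pair $i\ne i'$, the differences
\[
P_{ij}-P_{i'j},\qquad j\notin\{i,i'\},
\]
are either all nonnegative or all nonpositive. This class contains $P_{ij}=F(w_i,w_j)$ for any weights $w_i$ and any symmetric nondecreasing $F$ with values in $[0,1]$. The null hypothesis is
\[
H_0:\ P\in\cM .
\]

Under the alternative $H_1$, the variables $W_i\sim\mathrm{Uniform}(0,1)$ and $Z_i\sim\mathrm{Bernoulli}(r)$ are all independent. Vertex $i$ is a \emph{member} of the community if $Z_i=1$. Given $a>b$, put $p=b/n$ and $\delta=(a-b)/b$, and let
\begin{equation}\label{model}
\begin{gathered}
P_{ij}=\min\{1,\ p\,f(W_i,W_j)B(Z_i,Z_j)\},\\
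B(z,z')=1+\delta(z-\rho)(z'-\rho),\qquad 0\le\rho\le r .
\end{gathered}
\end{equation}
Other weight distributions are absorbed in the link $f$. A product link with $\rho=0$ gives the model of \cite{YW} with random weights. The choice $\rho=r$ gives a \emph{degree-matched} community, as in \cite{JKTZ23}. The parameters $a,b,r,\rho$ may depend on $n$. Define
\[
\varepsilon=\delta r(1-r),\qquad \beta=\varepsilon\sqrt b=\frac{r(1-r)(a-b)}{\sqrt b}.
\]
Let $\|f\|\in(0,\infty]$ be the norm of the integral operator with kernel $f$ on $L^2(0,1)$. The signal-to-noise ratio is $\beta^2\|f\|$.

We now define the \emph{pair test}. Its inputs are two disjoint vertex sets $U$ and $V$, a score $s\in[-1,1]^V$, a degree scale $D\ge\ell^{10}$ and a level $\theta\ge0$. Put each $j\in V$ independently into $V^1,V^2,V^+,V^-$ with probabilities $\frac14,\frac14,\frac{1+s_j}4,\frac{1-s_j}4$. For a pair $e=\{i,i'\}\subset U$, write
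\[
X_j=A_{ij}-A_{i'j},\qquad \Delta_j=P_{ij}-P_{i'j},\qquad j\in V .
\]
Let $A_i$ be row $i$ of $A$. The pair is \emph{selected} if
\begin{equation}\label{select}
\max\{A_i(V^1),A_{i'}(V^1)\}\le D,\quad |X(V^1)|\le\ell\sqrt D,\quad \Big|\sum_{j\in V^1}s_jX_j\Big|\ge\theta .
\end{equation}
Let $\omega^2=(\log\ell)/(10D)$, and let $\zeta$ be the average of six independent uniform variables on $[-1,1]$. The statistic is
\[
T=\sum_{e\text{ selected}}\Phi_e\,X(V^+)X(V^-),\qquad
\Phi_e=\E_\zeta\prod_{j\in V^2}(1+\ii\omega\zeta X_j).
\]
The weight $\Phi_e$ is real and is computed from the first $n$ moments of $\zeta$. Let $m$ be the number of selected pairs, and let $m_i$ be the number that contain $i$. The pair test rejects if
\[
T<-\Theta,\qquad \Theta=\ell^4\sqrt D\,m+\ell^7D\Big(\sum_{i\in U}m_i^2\Big)^{1/2}.
\]

\subsection{Rationale of the Pair Test}

The characteristic function of $\zeta$ is $\varphi(y)=\big(\frac{\sin(y/6)}{y/6}\big)^6\ge0$. We will show that the term of $T$ indexed by $e$ has mean close to
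\[
g_e=\varphi\big(\omega\Delta(V^2)\big)\,\Delta(V^+)\Delta(V^-).
\]
Under $H_0$ we have $g_e\ge0$, whatever the score.

Under $H_1$, take $D\asymp b$ and a score correlated with membership. Compare a member and a non-member of equal expected degree. A surplus of neighbours in $V^+$ is then offset by a deficit in $V^-$, so $g_e$ is of order $-b$. Pairs with unequal expected degrees can contribute positive terms, but $\varphi$ limits these to $O(\omega^{-2})=o(b)$. The last condition in (\ref{select}) keeps a small community from being swamped by pairs of non-members.

\begin{Proposition}\label{prop}
Suppose $P\in\cM$ and the inputs are chosen independently of the edges between $U$ and $V$. Then the pair test rejects with probability at most $C\ell^{-8}$, where $C$ is an absolute constant.
\end{Proposition}

The pair test can therefore validate a community proposed by any algorithm that has not seen those edges.

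\subsection{The Complete Test}

Assign each vertex independently to $R$, $U_0$ or $V_0$ with probabilities $1/\ell$, $1/\ell$ and $1-2/\ell$. Reject $H_0$ if either of the following parts rejects.

\emph{Part A.} Let $q\le1$, $t\le1/4$, $D\ge\ell^{10}$, $\tau$ and $\theta$ range over the powers of two in $[1/n,n]$, with $\theta=0$ also allowed. Let $\gamma$ range over the powers of $1+1/\ell$ in $[1/n,1]$. For each choice, do the following.
\begin{enumerate}
\item Keep each edge with probability $q$, and use the thinned graph in the next steps.
\item Rank the vertices outside $R$ by $A_i(R)$, breaking ties by index. Let $\widehat W_i$ be the rank divided by $n-|R|$. With $I=[t,1-t]$, let $U$ and $V$ consist of the vertices of $U_0$ and $V_0$ with $\widehat W_i\in I$.
\item Cut $I$ into $\lceil D^{2/5}\rceil$ equal cells, and group $V$ by the cell of $\widehat W_i$. Let $Q$ be the orthogonal projection of $\mathbb{R}^V$ that subtracts the group means. With $A_V$ the adjacency matrix on $V$, let $u$ be a unit eigenvector for the largest eigenvalue of
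\[
M=Q\big(\gamma A_V-\gamma^2\diag(A_V\mathbf 1)\big)Q .
\]
\item Let $s_j$ be $\tau u_j$ clipped to $[-1,1]$, and run the pair test.
\end{enumerate}

\emph{Part B.} This part handles strong signals and uses the original graph. Consider every set $V=\{j\in V_0:A_j(R)\le d\}$ with $0\le d\le n$, and a best approximation $\widehat A$ of $A_V$ in Frobenius norm of each rank. Consider every set of the form
\[
S=\{j\in V:\widehat A_{j_1j}-\widehat A_{j_0j}\ge y\},\qquad j_0,j_1\in V,\ y\in\mathbb{R}.
\]
Reject if, for some such $(V,S)$ and some ordered pair $(i,i')$ in $U_0$,
\begin{equation}\label{partB}
X(S)>\ell\sqrt{\|X\|_1}\quad\text{and}\quad X(V\setminus S)<-\ell\sqrt{\|X\|_1}.
\end{equation}

Part A has $O(\ell^7)$ runs, and Part B examines $O(n^5)$ pairs $(V,S)$. The test thus uses polynomially many eigendecompositions and arithmetic operations. Its only input is the graph.

\subsection{Main Results}

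\begin{Theorem}\label{tm1}
There is an absolute constant $C$ such that, for every $n\ge8$ and every $P\in\cM$, the test rejects with probability at most $C/\log n$.
\end{Theorem}

For the power we use two conditions. In the second, $C_0$ is a sufficiently large absolute constant.
\begin{itemize}
\item[(C1)] The link $f:(0,1)^2\to(0,\infty)$ is fixed, symmetric, integrable and nondecreasing in each argument. For each compact interval $I\subset(0,1)$, it has bounded continuous second derivatives on $I^2$ off the diagonal, and there are $c,C>0$ such that for $w<w'$ in $I$,
\begin{align*}
f(w',y)-f(w,y)&\le C(w'-w)f(w,y)&&\text{for all }y\in(0,1),\\
f(w',y)-f(w,y)&\ge c(w'-w)&&\text{for all }y\in I.
\end{align*}
If $h(w)=\int_0^1f(w,y)\,dy$ is bounded, then so is $f$.
\item[(C2)] $\ell^{C_0}\le b<a=o(n)$, $\ \limsup r<1$, $\ \delta r=O(1)$ and $\delta\rho\le1/2$.
\end{itemize}

\begin{Theorem}\label{tm2}
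Assume (\ref{model}), (C1) and (C2). If
\[
\liminf_{n\to\infty}\beta^2>1/\|f\|,
\]
where $1/\infty=0$, then the test rejects with probability tending to one.
\end{Theorem}

\begin{Remark}
Both $r\to0$ and $a/b\to\infty$ are allowed. For a bounded product link and $a\asymp b$, the drift of the statistic in \cite{YW} has order $\beta^3$, so the power guarantee there needs $\beta\to\infty$. It also needs $b\ll\sqrt n$.
\end{Remark}

The next theorem shows that the constant in Theorem \ref{tm2} cannot be lowered. Let $\mathbb{P}_0$ be the law of the graph with edge probabilities $pf(W_i,W_j)$, given $W$. It belongs to $H_0$.

\begin{Theorem}\label{tm3}
Assume (\ref{model}), (C1) and (C2), with $f$ bounded, $\rho=r$ and $\limsup\beta^2\|f\|<1$.
\begin{itemize}
\item[(a)] Let $r=1/2$. Every test whose size under $\mathbb{P}_0$ tends to zero has power tending to zero, even if it knows $f$, $W$, $a$ and $b$.
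\item[(b)] Let $k^6=o(nr^2)$. With probability tending to one over $W$, every polynomial in $A$ of degree at most $k$, with mean $0$ and variance $1$ under $\mathbb{P}_0$, has mean $O(1)$ under $H_1$ given $W$.
\end{itemize}
\end{Theorem}

The last theorem concerns $\rho=0$. Let $\chi$ be the quantile function of the density $\psi(w)\propto\exp\{-1/((w-1)(2-w))\}$ on $(1,2)$. The product link $\chi(x)\chi(y)$ satisfies (C1).

\begin{Theorem}\label{tm4}
Let $f(x,y)=\chi(x)\chi(y)$, $\rho=0$ and $\ell^4\le b=o(n)$. There is an absolute constant $c>0$ with the following property. If $(a-b)^2\le cb/\log n$, then there is a random $P\in\cM$, defined jointly with $Z$, under which the law of $(Z,A)$ is within total variation distance $O(1/n)$ of its law under (\ref{model}).
\end{Theorem}

For this link and fixed $r$, a test of level $\alpha$ on $\cM$ therefore has power at most $\alpha+o(1)$ when $\beta^2\log n$ is a small constant. This holds even if the test is told the candidate community.

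\begin{Remark}
For $\rho=0$ and fixed $r$, Theorems \ref{tm2} and \ref{tm4} leave a gap of order $\log n$, and we do not determine the exact boundary in that case. Theorem \ref{tm2} does not cover degrees below $\ell^{C_0}$. The logarithmic factors in the test are conservative, and we make no claim about its power on small networks.
\end{Remark}

\subsection{Examples}\label{sec:ex}

For $f(x,y)=xy$, the random-weight version of the example in \cite{YW}, we have $\|f\|=1/3$. Under (C2), the test is consistent if $\liminf r^2(1-r)^2(a-b)^2/b>3$.

For $f(x,y)=x+y$, the nonzero eigenvalues are $\lambda_\pm=\frac12\pm\frac1{\sqrt3}$. Suppose that $a=b$ and $1\ll b\ll n$, so that there is no community. The empirical $k$-cycle density is $\widehat C_k=p^k(\lambda_+^k+\lambda_-^k+o_p(1))$. Hence $\widehat C_3^2-\widehat C_6=p^6(-2/12^3+o_p(1))$. The statistic of \cite{YW} then has order $-b^{3/2}$, and that two-sided test rejects with probability tending to one. Our test has vanishing size here, and under (C2) it detects a community once $\liminf\beta^2>1/\lambda_+$.

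For $0<\alpha<1$, the link $\{(1-x)(1-y)\}^{-\alpha}$ gives power-law degrees with exponent $1+1/\alpha$. It satisfies (C1). If $\alpha\ge1/2$, then $\|f\|=\infty$ and $\liminf\beta>0$ suffices. The preferential attachment kernel $(1-x\vee y)^{-\alpha}(1-x\wedge y)^{\alpha-1}$ also satisfies (C1).

\section{Proof of Main Results}

We write $c,C$ for positive constants that may change from line to line, and we take $n$ large. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator (or Euclidean), Frobenius and trace norms.

\subsection{Proof of Proposition \ref{prop}}

Put $x_i=\sum_{j\in V}P_{ij}$. The following lemma holds for every $P$.

\begin{Lemma}\label{lem1}
(i) With probability at least $1-1/n$, all $i\in U$ satisfy $|A_i(V^1)-x_i/4|\le C(\sqrt{x_i\ell}+\ell)$. On this event every selected pair has $x_i,x_{i'}\le5D$ and $|x_i-x_{i'}|\le5\ell\sqrt D$.

(ii) Condition on the partition of $V$ and on the edges between $U$ and $V^1$. Suppose every selected pair has $x_i,x_{i'}\le5D$ and $\|\Delta\|_1\le\ell^{5/4}\sqrt D$. Then $|T-\sum_{e\text{ selected}}g_e|\le\Theta$ with probability at least $1-4\ell^{-8}$.
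\end{Lemma}

\begin{proof}
The variable $A_i(V^1)$ is a sum of independent Bernoulli variables with means $P_{ij}/4$. Part (i) follows from Bernstein's inequality, (\ref{select}) and $D\ge\ell^{10}$.

For (ii), let $G_e=\Phi_eX(V^+)X(V^-)$. Its three factors are independent, and
\[
\E\Phi_e=\E_\zeta\prod_{j\in V^2}(1+\ii\omega\zeta\Delta_j).
\]
For real $y$ we have $|\log(1+\ii y)-\ii y|\le y^2/2$. Also $\omega^2\sum_j\Delta_j^2\le\omega^2\|\Delta\|_1\le1$. Therefore $|\E\Phi_e-\varphi(\omega\Delta(V^2))|\le\omega^2\|\Delta\|_1$, and
\[
|\E G_e-g_e|\le\omega^2\|\Delta\|_1^3\le\ell^4\sqrt D .
\]
Since $\E X_j^2\le P_{ij}+P_{i'j}$, we have
\begin{gather*}
\E\Phi_e^2\le\prod_j(1+\omega^2\E X_j^2)\le e^{10\omega^2D}=\ell,\\
\E X(V^\pm)^2\le10D+\|\Delta\|_1^2\le2\ell^{5/2}D .
\end{gather*}
Thus $\E G_e^2\le4\ell^6D^2$. Terms indexed by disjoint pairs are independent, so $\mathrm{Var}(T)\le4\ell^6D^2\sum_im_i^2$. Chebyshev's inequality gives (ii).
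\end{proof}

If $P\in\cM$, the coordinates of $\Delta$ have a common sign. Hence $\|\Delta\|_1=|x_i-x_{i'}|$ and $g_e\ge0$. Lemma \ref{lem1} gives $T\ge-\Theta$ with probability at least $1-1/n-4\ell^{-8}$. \qed

\subsection{Proof of Theorem \ref{tm1}}

Thinning replaces $P$ by $qP\in\cM$. The sets and scores in both parts are built without the edges between $U_0$ and $V_0$. By Proposition \ref{prop}, Part A rejects with probability $O(\ell^7\cdot\ell^{-8})$.

For Part B, fix $(V,S)$ and $(i,i')$, and suppose $\Delta\le0$. Given the $|X_j|$, the nonzero $X_j$ are independent signs with nonpositive means. By Hoeffding's inequality, the first event in (\ref{partB}) has probability at most $e^{-\ell^2/2}$. If $\Delta\ge0$, the same holds for the second event. So Part B rejects with probability $O(n^7e^{-\ell^2/2})$. \qed

\subsection{Proof of Theorem \ref{tm2}}

All estimates in this proof hold with probability tending to one. The notation $\tO$ hides an absolute power of $\ell$. We take $C_0$ so large that each term $\tO(b^{-c})$ below is $o(\ell^{-2})$, also after thinning. Put $\xi_i=(Z_i-r)/\sqrt{r(1-r)}$.

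We use the following known result. It combines \cite[Corollary 2.3]{BCSH}, the universality theorem of \cite{BvH} as stated in \cite[Theorem 2.4]{BCSH}, and Lehner's formula \cite{L99}, \cite[(1.6)]{BCSH}.

\begin{Proposition}[\cite{BCSH,BvH,L99}]\label{free}
Let $X_0$ be a deterministic symmetric matrix of dimension at most $n$. Let $G$ be a sum of independent centered symmetric matrices whose norms are uniformly $o(\ell^{-2})$. Suppose $\|\E G^2\|=O(1)$ and the covariance matrix of the entries of $G$ has norm $o(\ell^{-4})$. Then
\[
\lambda_{\max}(X_0+G)=\inf_{Y\succ0}\lambda_{\max}\big(X_0+Y^{-1}+\E[GYG]\big)+o_p(1).
\]
\end{Proposition}

By passing to subsequences, we may assume that $r$ converges, that $\beta$ has a finite or infinite limit, and that one of $\varepsilon<b^{-1/10}$ and $\varepsilon\ge b^{-1/10}$ holds throughout. Step 5 treats the second case.

In the first case we reduce to bounded $\beta$. If $\beta\to\infty$, choose $q$ so that $\beta\sqrt q$ stays in a compact subset of $(\|f\|^{-1/2},\infty)$. Thinning replaces $(a,b)$ by $(qa,qb)$, where $qb\asymp\varepsilon^{-2}\ge b^{1/5}$. It also replaces the cap $1$ in (\ref{model}) by $q$. This is harmless: we use only that capping is a monotone contraction and is inactive on compact subsets of $(0,1)^2$. If $\beta$ is bounded, take $q=1$.

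In Steps 1--4 we may thus assume $\beta\to\beta_0<\infty$ with $\beta_0^2\|f\|>1$. Then $\varepsilon\asymp\delta r\asymp b^{-1/2}$, and $a=o(n)$ gives $nr\gg\sqrt b$. By monotone convergence we can fix $t$ so that the operator
\[
\cK g(w)=\beta_0^2\int_If(w,y)g(y)\,dy
\]
has norm $\lambda>1$ on $L^2(I)$. The same formula defines $\cK g$ on $I'=[t/2,1-t/2]$. We examine a run with $\gamma=\varepsilon(1+O(1/\ell))$ and with $D\asymp b$, $D\ge2b\max_{I'\times I'}f$.

\medskip\noindent{\bf Step 1: the ranks.}
Let $d(w,z)$ be the expected number of neighbours in $R$ of a vertex of type $(w,z)$, given the types in $R$. It is nondecreasing in $w$. Uniformly over $w<w'$ in $[t/4,1-t/4]$,
\begin{gather*}
d(w,z)\le b,\qquad |d(w,1)-d(w,0)|\le\sqrt b,\\
d(w',z)-d(w,z)\ge c(w'-w)b/\ell .
\end{gather*}
For the first two bounds, replace $f(w,\cdot)$ by $f(1-t/4,\cdot)$ and use Markov's inequality. The resulting sums have means $O(b/\ell)$ and $O(\delta rb/\ell)$. The third bound follows from (C1) and $B\ge1/2$.

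By Bernstein's inequality, every $i\notin R$ has $|A_i(R)-d_i|\le\ell\sqrt{d_i+b}$, where $d_i=d(W_i,Z_i)$. Both functions $d\pm\ell\sqrt{d+b}$ increase with $d$. So whenever $[w,w+\ell^3/\sqrt b]\subset[t/4,1-t/4]$, all vertices to the left of this interval are ranked below all vertices to its right. The empirical distribution function of the $W_i$, $i\notin R$, is within $\ell/\sqrt n$ of the uniform one. With $\iota=2\ell^3/\sqrt b$, we obtain
\begin{equation}\label{ranks}
|\widehat W_i-W_i|\le\iota\ \text{ if }W_i\in I',\qquad \widehat W_i\notin I\ \text{ if }W_i\notin I'.
\end{equation}
Since $nr\to\infty$, the law of large numbers now gives $\sum_jZ_j\le2nr$ and
\begin{equation}\label{lln}
\frac1n\sum_{j\in V}g(W_j)\to\int_Ig,\qquad \frac1n\sum_{j\in V}\xi_j^2g(W_j)\to\int_Ig,
\end{equation}
uniformly over any bounded equicontinuous family of functions on $I'$.

Next, fix a bounded $g$ and put $\eta_j=\xi_jg(W_j)$. We claim that
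\begin{equation}\label{proj}
\|\eta-Q\eta\|^2=o(n).
\end{equation}
Vertices with $W_j$ within $\iota$ of a cell endpoint contribute $\tO(nb^{-1/10})$ to $\E\|\eta\|^2$, so we may set their coordinates to zero. For a cell $J$, let $V_J$ consist of the other vertices of $V_0$ with $W_j\in J$. By (\ref{ranks}), $V_J$ lies in the group of $J$. Thus $\|\eta-Q\eta\|^2\le\sum_J\eta(V_J)^2/|V_J|$. The sets $V_J$ are independent of $Z$, so this sum has mean $O(b^{2/5})$. This proves (\ref{proj}).

\medskip\noindent{\bf Step 2: the eigenvector.}
Condition on the types, the vertex split and the edges meeting $R$. On $V$, put $F=(f(W_i,W_j))$, $\Xi=\diag(\xi_i)$ and $K=\beta^2F/n$. Expanding $B$ shows that, off the diagonal,
\[
P=pF+\varepsilon p\,\Xi F\Xi+p(EF+FE),
\]
where $E$ is diagonal and $\|E\|\le2\delta r$.

Let $w_i$ be the midpoint of the cell of $\widehat W_i$, so that $|W_i-w_i|=O(b^{-2/5})$. As $f$ is Lipschitz on $I'\times I'$, we have $\|FQ\|=O(nb^{-2/5})$. The matrix $QFQ$ is unchanged if $F_{ij}$ is replaced by
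\[
f(W_i,W_j)-f(w_i,W_j)-f(W_i,w_j)+f(w_i,w_j).
\]
This difference is $O(b^{-4/5})$ unless $|W_i-W_j|\le Cb^{-2/5}$. For the remaining $O(n^2b^{-2/5})$ pairs it is $O(b^{-2/5})$. Hence $\|QFQ\|_F=O(nb^{-3/5})$. Both $\gamma p\,QFQ$ and $\gamma p\,Q(EF+FE)Q$ therefore have norm $o(1)$.

Couple $A_V$ edge by edge with a graph $A^0$ of edge probabilities $pF_{ij}$, so that they differ at $ij$ with probability $|P_{ij}-pF_{ij}|$. These probabilities have row sums $O(\sqrt b)$. Put $H=\varepsilon(A^0-\E A^0)$. The matrix Bernstein inequality bounds the centered version of $A_V-A^0$ by $\tO(b^{1/4})$ in norm, and gives $\|H\|=O(\sqrt\ell)$. Also $A_V\mathbf 1=pF\mathbf 1+\tO(\sqrt b)$ in each coordinate. Thus
\begin{equation}\label{Mapprox}
\big\|M-Q\big(H-\diag(K\mathbf 1)+\Xi K\Xi\big)Q\big\|=o(1).
\end{equation}

The matrix $K'$ of entry variances of $H$ has zero diagonal, and $K'_{ij}=(1+o(1))K_{ij}=O(1/n)$ for $i\ne j$. So Proposition \ref{free} applies to $G=H$ and to $G=QHQ$. For real symmetric $Y$,
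\[
\mathcal S(Y):=\E[HYH]=\diag\Big(\sum_jK'_{ij}Y_{jj}\Big)+K'\circ Y,
\]
where $\circ$ is the entrywise product. In particular, $\|\mathcal S(Y)\|\le C\|Y\|_*/n$.

Let $v$ be the Perron eigenfunction of $\cK$. The equation $\cK v=\lambda v$ extends it to a positive continuous function on $I'$. Take $Y=\diag(1-\kappa v(W_i))$ with $\kappa>0$ small. By (\ref{lln}) and $\lambda>1$,
\begin{equation}\label{bulk}
\begin{split}
\lambda_{\max}\big(H-\diag(K\mathbf 1)\big)
&\le\max_{I'}\Big\{\frac1{1-\kappa v}-\kappa\lambda v\Big\}+o(1)\\
&\le1-c .
\end{split}
\end{equation}

We now show that $\lambda_{\max}(M)\ge1-o(1)$. The map $g\mapsto\cK g/(1+\cK g)$ is monotone, and for small $\kappa$ it sends $\kappa v$ to a larger function. Its iterates therefore increase to a continuous fixed point $\nu$, with
\[
0<\nu<1,\qquad (1-\nu)\cK\nu=\nu .
\]
Put $\bar\nu=\int_I\nu$, $\eta_i=\xi_i\nu(W_i)$ and $\Lambda=\diag\big(\nu(W_i)(1-\nu(W_i))\big)$. Define
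\begin{gather*}
\Omega_0=Q\Lambda Q,\qquad \Omega=\Omega_0+Q\eta\eta^\top Q,\qquad \Omega_1=Q\mathcal S(\Omega)Q,\\
X_0=Q\big(\Xi K\Xi-\diag(K\mathbf 1)\big)Q .
\end{gather*}
The projection $Q$ has corank $o(n)$. Together with (\ref{proj}), this gives $\|\Omega_0-\Lambda\|_*=o(n)$ and $\|\Omega-\Lambda-\eta\eta^\top\|_*=o(n)$. Since $\|\Xi K\Xi\|=O(1)$, (\ref{lln}) yields $\tr\Omega=n\bar\nu+o(n)$ and
\[
\tr(\Omega X_0)=n\int_I(\nu\,\cK\nu-\nu\,\cK1)+o(n)=-n\bar\nu+o(n).
\]
Moreover $\|K'\circ\eta\eta^\top\|_F=O(1)$, so $\|\Omega_1-\diag(\cK\nu(W_i))\|_*=o(n)$.

The Powers--St\o rmer inequality \cite{PS70} states that $\|Y_1^{1/2}-Y_2^{1/2}\|_F^2\le\|Y_1-Y_2\|_*$ for positive semidefinite matrices. With the Cauchy--Schwarz inequality it gives
\[
\tr(\Omega_0^{1/2}\Omega_1^{1/2})=n\int_I\sqrt{\nu(1-\nu)\cK\nu}+o(n)=n\bar\nu+o(n).
\]
For every $Y\succ0$, expanding $\|Y^{-1/2}\Omega_0^{1/2}-Y^{1/2}\Omega_1^{1/2}\|_F^2\ge0$ shows, with $G=QHQ$, that
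\begin{align*}
\tr\big[\Omega(X_0+Y^{-1}+\E[GYG])\big]
&\ge\tr(\Omega X_0)+\tr(\Omega_0Y^{-1})+\tr(\Omega_1Y)\\
&\ge\tr(\Omega X_0)+2\tr(\Omega_0^{1/2}\Omega_1^{1/2})\\
&=n\bar\nu+o(n).
\end{align*}
Divide by $\tr\Omega$. Proposition \ref{free} and (\ref{Mapprox}) give $\lambda_{\max}(M)\ge1-o(1)$.

It follows that $Qu=u$ and, by (\ref{bulk}), that $u^\top\Xi K\Xi u\ge c$. Define
\[
\mu(w)=n^{-1/2}\sum_{j\in V}f(w,W_j)\xi_ju_j .
\]
Since $\sum_j|\xi_ju_j|\le C\sqrt n$, the function $\mu$ is $C$-Lipschitz on $I'$, and $u^\top\Xi K\Xi u\le C\max_{i\in V}|\mu(W_i)|$. Hence, in a fixed and sufficiently fine partition of $I$, there is an interval $J_*$ that does not touch the ends of $I$ and on which $|\mu|\ge c$.

\medskip\noindent{\bf Step 3: good pairs.}
For $i\in U$ we have $x_i=x(W_i,Z_i)\le D$, where $x(w,z)=\sum_{j\in V}pf(w,W_j)B(z,Z_j)$. On $I'$, the slopes of $x(\cdot,z)$ lie between $cb$ and $Cb$, and $|x(w,1)-x(w,0)|\le C\sqrt b$. For a pair $e$, put $y_e=x_i-x_{i'}$ and $\sigma_e=\langle\Delta,s\rangle$. Then
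\begin{equation}\label{l1}
\|\Delta\|_1\le C\big(b|W_i-W_{i'}|+\sqrt b\big)\le C\big(|y_e|+\sqrt b\big).
\end{equation}
Call $e$ \emph{good} if $Z_i=1$, $Z_{i'}=0$, $W_i\in J_*$ and $|y_e|\le1/\omega$.

Put $N=n/(\ell\omega b)$ and $m_0=Nnr/\ell$. By Chernoff bounds, every interval $J$ of length at least $n^{-2/3}$ contains the weights of at most $Cn|J|/\ell$ vertices of $U_0$, and of at least $cn|J|/\ell$ non-members of $U_0$. Also, $U_0$ has at most $2nr/\ell$ members, and at least $cnr/\ell$ of them lie in $J_*$. Since $1/(\omega b)\gg n^{-2/3}$, the properties of $x$ give two counts:
\begin{itemize}
\item There are at least $cm_0$ good pairs.
\item For each $i\in U$ and integer $k\ge0$, at most $CN$ pairs $e\ni i$ have $\omega|y_e|\in[k,k+1)$.
\end{itemize}

A good pair has $|W_i-W_{i'}|\le C/\sqrt b$. Therefore
\[
\Delta_j=\delta pf(W_i,W_j)(Z_j-r)+\frac p{\sqrt b}\big(g(W_j)+o(1)\big),
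\]
where $g(y)=\sqrt b\,\{\delta(r-\rho)f(W_i,y)+f(W_i,y)-f(W_{i'},y)\}$. By (C1), $|g|\le C$ on $I'$, and $g$ is $C$-Lipschitz on each side of the interval between $W_i$ and $W_{i'}$. So $\|Q(g(W_j))_j\|=o(\sqrt n)$. As $Qu=u$, uniformly over good pairs,
\[
\langle\Delta,u\rangle=\frac{\beta\sqrt b\,\mu(W_i)}{\sqrt{nr(1-r)}}+o\big(\sqrt{b/n}\big).
\]
Furthermore $\|\Delta\|_\infty\le C\sqrt b/(nr)$ and $\|s-\tau u\|_1\le\tau^2$. Thus
\[
|\sigma_e|\ge\sqrt b\,\Big(\frac{c\tau}{\sqrt{nr}}-\frac{C\tau^2}{nr}\Big).
\]
Choose $\tau$ so that $\tau/\sqrt{nr}$ is within a factor two of a small constant. Then $\|s\|^2\le nr$, and $|\sigma_e|\ge c_1\sqrt b$ for all good pairs and some constant $c_1>0$.

\medskip\noindent{\bf Step 4: the pair test rejects.}
Condition also on $s$. We choose $\theta$ so that the following two statements hold.
\begin{itemize}
\item[(S1)] At least half of the good pairs are selected.
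\item[(S2)] The expected number of selected pairs with $\omega|y_e|\in[k,k+1)$ is at most $Cm_0(1+k)^2$.
\end{itemize}
By Lemma \ref{lem1}(i), all good pairs meet the first two conditions in (\ref{select}). If $r$ has a positive limit, take $\theta=0$. Both statements then follow from Step 3.

If $r\to0$, take $\theta\asymp\sqrt b$ with $\theta\le c_1\sqrt b/8$. The sum $\sum_{j\in V^1}s_jX_j$ has mean $\sigma_e/4$ and variance at most $\sum_js_j^2(P_{ij}+P_{i'j})$. For a good pair this variance is $O(rb+\sqrt b)=o(b)$. So each good pair is selected with probability $1-o(1)$, and Markov's inequality gives (S1). For two non-members the variance is $O(rb)$. In that case $\|\Delta\|_\infty\le C|y_e|/n$, so $|\sigma_e|\le C\sqrt r\,|y_e|$. Such a pair is selected with probability at most $Cr(1+y_e^2/b)\le Cr(1+\omega|y_e|)^2$. For each $k$ there are at most $Cm_0/r$ pairs of non-members, and at most $Cm_0$ pairs containing a member. This gives (S2).

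By Lemma \ref{lem1}(i) and (\ref{l1}), selected pairs have $\|\Delta\|_1\le C\ell\sqrt b$, so Lemma \ref{lem1}(ii) applies. By Hoeffding's inequality, for all pairs the sums $\Delta(V^2)$ and $\Delta(V^\pm)$ are within $\ell\|\Delta\|$ of their means $y_e/4$ and $(y_e\pm\sigma_e)/4$. For selected pairs, $\ell\|\Delta\|\le\ell\|\Delta\|_1^{1/2}=o(1/\omega)$. Hence
\[
16g_e=\varphi\big(\omega y_e/4+o(1)\big)\Big\{\big(y_e+o(1/\omega)\big)^2-\big(\sigma_e+o(1/\omega)\big)^2\Big\}.
\]
Thus $g_e\le-cb$ for a selected good pair, and $g_e\le C\omega^{-2}(1+\omega|y_e|)^{-4}$ for every selected pair. By (S2), the latter bounds sum to $O_p(m_0\omega^{-2})=o_p(m_0b)$. With (S1) we get
\[
\sum_{e\text{ selected}}g_e\le-cm_0b .
\]
Selected pairs have $\omega|y_e|\le\ell^2$, so $m=\tO(m_0)$ and $\max_im_i=\tO(N)$. Therefore
\[
\Theta=m_0b\cdot\tO\big(b^{-1/2}+(nr)^{-1/2}\big)=o(m_0b).
\]
Lemma \ref{lem1}(ii) gives $T\le-cm_0b+\Theta<-\Theta$, and Part A rejects.

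\medskip\noindent{\bf Step 5: strong signals.}
Now let $b^{-1/10}\le\varepsilon=O(1)$. Then $nr\gg\varepsilon b\ge b^{9/10}$, $\ \delta p\asymp\varepsilon b/(nr)$ and $\varepsilon\le\delta$.

Since $B(z,Z_k)\le2+\delta Z_k$, the law of large numbers gives $d(3/4,z)\le C_1b/\ell$ for some constant $C_1$. Take $V=\{j\in V_0:A_j(R)\le2C_1b/\ell\}$. By Chernoff bounds, $V$ contains every vertex of $V_0$ with $W_j\le3/4$. If $h$ is unbounded, pick $w_*\in(3/4,1)$ with $h(w_*)\ge20C_1$. Then $d(w_*,z)\ge5C_1b/\ell$, so all $j\in V$ have $W_j<w_*$. If $h$ is bounded, put $w_*=1$. In both cases $f$ is bounded on $(0,w_*)^2$, and the cap is inactive there.

We use the usual block approximation of monotone matrices; see \cite{SBGW17}. Let $k=\lceil\sqrt b\rceil$, and let $\bar f$ be the infimum of $f$ on each square of a $k\times k$ grid on $(0,w_*)^2$. The oscillations of $f$ telescope along the diagonals of the grid, so $\int(f-\bar f)^2=O(1/k)$. The matrix $\bar P=(p\bar f(W_i,W_j)B(Z_i,Z_j))$ on $V$ has rank at most $2k$. Give $P$ the same diagonal as $\bar P$. Since $\E B(Z_1,Z_2)^2=O(1)$, we have $\|P-\bar P\|_F^2=\tO(b^{3/2})$. The matrix Bernstein inequality gives $\|A_V-P\|=\tO(\sqrt b)$. For the best approximation $\widehat A$ of rank $2k$, expanding $\|A_V-\widehat A\|_F^2\le\|A_V-\bar P\|_F^2$ yields
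\[
\|\widehat A-P\|_F^2\le C\big(k\|A_V-P\|^2+\|P-\bar P\|_F^2\big)=\tO(b^{3/2}).
\]

At least $cnr\varepsilon/\ell^3$ members of $V$, and at least as many non-members, have weights in $[\frac12,\frac12+\varepsilon/\ell^3]$. Among them choose a member $j_1$ and a non-member $j_0$ whose rows in $\widehat A-P$ have squared norm $\tO(b^{3/2}/(nr\varepsilon))$. Call a column \emph{bad} if it is $j_0$ or $j_1$, or if either row has an error above $\delta p/\ell^3$ there. The number of bad columns is $\tO(nrb^{-1/2}\varepsilon^{-3})=\tO(nrb^{-1/5})$. For the other columns, (C1) gives
\[
\widehat A_{j_1j}-\widehat A_{j_0j}=\delta p\big\{f(\tfrac12,W_j)(Z_j-\rho)+O(\ell^{-3})\big\}.
\]
Let $S$ be the set where $\widehat A_{j_1j}-\widehat A_{j_0j}\ge\delta p/\ell^2$. Apart from bad columns, $S$ contains only members, and the members outside $S$ have $f(\frac12,W_j)=O(\ell^{-2})$.

Choose in $U_0$ a member $i$ with $W_i-\frac12\in[0,\varepsilon/\ell]$, and a non-member $i'$ with $W_{i'}-\frac12\in[2\varepsilon/\ell,3\varepsilon/\ell]$. For members $j$ we have $\Delta_j\asymp\delta pf(\frac12,W_j)$. For non-members we have $\Delta_j\le0$, and $\Delta_j\le-cp\varepsilon/\ell$ if $W_j\in[\frac14,\frac34]$. Since $\|\Delta\|_\infty\le C\delta p$, the bad columns contribute $\tO(\varepsilon b^{4/5})$. Hence
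\[
\Delta(S)\ge c\varepsilon b,\qquad \Delta(V\setminus S)\le-c\varepsilon b/\ell+O(\varepsilon b/\ell^2).
\]
We also have $\|X\|_1=O(b)$, and $X(S)$ and $X(V\setminus S)$ have variance $O(b)$. As $\varepsilon b\ge b^{9/10}$, (\ref{partB}) holds and Part B rejects. \qed

\subsection{Proof of Theorem \ref{tm3}}

The argument follows the second moment method of \cite{MNS15} and its low-degree version \cite{HS17}. Condition on $W$ and put $P^0_{ij}=pf(W_i,W_j)$. Then $P_{ij}=P^0_{ij}(1+\varepsilon\xi_i\xi_j)$. Let $\Gamma_{ij}=\varepsilon^2P^0_{ij}/(1-P^0_{ij})$ and $\Gamma_{ii}=0$, so that $0\le\Gamma_{ij}\le C/n$. Approximating $f$ in $L^2$ by step functions gives $\|\Gamma\|=\beta^2\|f\|+o_p(1)$. We may therefore assume $\|\Gamma\|\le1-c$.

The likelihood ratio is $L=\E_\xi\prod_{i<j}(1+\Gamma_{ij}^{1/2}\xi_i\xi_j\widetilde A_{ij})$, where $\widetilde A_{ij}$ is $A_{ij}$ standardized under $\mathbb{P}_0$. Its projection onto polynomials of degree at most $k$ has squared norm
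\begin{equation}\label{ld}
\sum_{G}\ \prod_{ij\in G}\Gamma_{ij}\prod_{i}\big(\E\xi^{\deg_G(i)}\big)^2,
\end{equation}
where $G$ ranges over graphs on the $n$ vertices with at most $k$ edges.

(a) Here $\xi$ is a random sign, so $(\E\xi^j)^2$ is at most the $j$th standard normal moment. Let $g$ be a standard normal vector. Comparing nonnegative terms gives
\[
\E_0L^2\le\E\prod_{i<j}(1+\Gamma_{ij}g_ig_j)\le\E e^{g^\top\Gamma g/2}=\det(\mathrm{Id}-\Gamma)^{-1/2}.
\]
This is $O(1)$, because $\tr\Gamma=0$, $\tr\Gamma^2=O(1)$ and $\|\Gamma\|\le1-c$. The Cauchy--Schwarz inequality proves (a).

(b) It suffices to show that (\ref{ld}) is $O(1)$. Graphs with a vertex of degree one contribute zero. For $j\ge2$ we have $(\E\xi^j)^2\le(C/r)^{j-2}$. Components that are cycles contribute a factor of at most $\exp(\sum_{j\ge3}\tr\Gamma^j)=O(1)$.

The rest of $G$ consists of $v$ vertices of degree at least three, joined by $e\le k$ paths, possibly closed, where $3v\le2e$. The total weight of the paths with given ends $i,i'$ is at most $\sum_{j\ge1}(\Gamma^j)_{ii'}\le C/n$. If $v>0$, put $x=e-v\ge1$, so that $e\le3x$ and $v\le2x$. The contribution of given $(v,e)$ is at most
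\[
n^vk^{2e}(C/n)^e(C/r)^{2x}\le\big(Ck^6/(nr^2)\big)^x .
\]
The sum over $x\ge1$ and $v\le2x$ is $o(1)$. \qed

\subsection{Proof of Theorem \ref{tm4}}

Under (\ref{model}), $P_{ij}=pw_iw_j(1+\delta Z_iZ_j)$, where the $w_i$ are independent with density $\psi$. Keep this formula, but draw the weights independently from two interlaced lattices. Non-members use $4\delta\mathbb{Z}$ and members use $4\delta\mathbb{Z}+2\delta$, with probabilities proportional to $\psi$.

Two vertices with the same label have proportional rows. If a member has a larger weight than a non-member, its row dominates. If a non-member has weight $w'$ and a member has weight $w<w'$, then $w'\ge w+2\delta\ge w(1+\delta)$, so the non-member's row dominates. Hence $P\in\cM$.

Condition on $Z$ and change the laws of the weights one vertex at a time. It suffices to show that, given the other weights, the law of row $i$ changes by $O(n^{-2})$. For a binary vector $y$, the probability that this row equals $y$ when $w_i=w$ is
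\[
L_y(w)=\prod_{j\ne i}(wc_j)^{y_j}(1-wc_j)^{1-y_j},\qquad 0\le c_j\le4p .
\]
For complex $w$ within distance $1/2$ of $[1,2]$,
\[
\sum_y|L_y(w)|=\prod_{j\ne i}\big(|w|c_j+|1-wc_j|\big)\le\exp\{8b(\operatorname{Im}w)^2\}.
\]
Let $k=\lceil2\ell\rceil$. Cauchy's formula on circles of radius $\sqrt{j/b}$ gives $\sum_y|L_y^{(j)}|\le(C\sqrt{jb})^j$ on $[1,2]$, for $1\le j\le k$. The same formula, on circles of radius proportional to the distance from $\{1,2\}$, gives $|\psi^{(j)}|\le(Cj^2)^j$. Since $k^3\le b$, Leibniz's rule yields
\[
\sum_y\int|(\psi L_y)^{(k)}|\le(C\sqrt{kb})^k .
\]
The function $\psi L_y$ is smooth and compactly supported. Apply Poisson summation and integrate by parts $k$ times. For either lattice $\mathbb{L}$, and for $c$ small enough,
\[
\sum_y\Big|4\delta\sum_{w\in\mathbb{L}}\psi(w)L_y(w)-\int\psi L_y\Big|\le(C\delta\sqrt{kb})^k\le e^{-k}\le n^{-2}.
\]
Since $\sum_yL_y=1$, the normalizing constant $4\delta\sum_{w\in\mathbb{L}}\psi(w)$ is also within $n^{-2}$ of one. Each replacement therefore costs $O(n^{-2})$, and there are $n$ of them. \qed

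\end{document}
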